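\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cost}{\textnormal{\textsc{cost}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\poly}{poly}

\title{A Short Proof for Online Algorithm Selection\\ on Smoothed Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The parameter of a greedy heuristic cannot, in general, be tuned online
against worst-case inputs. Gupta and Roughgarden showed that a little
noise changes this: for the maximum-weight independent set problem with
smoothed vertex weights, a polynomial-time learner achieves inverse
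polynomial regret. Their proof and its successors rest on showing that
the discontinuities of the whole input sequence do not cluster anywhere
in the parameter space.

This paper proves the theorem without that step. We run multiplicative
weights on short intervals of parameters, and award an interval the
maximum payoff whenever it might contain a discontinuity. The analysis
then concerns only one instance and one fixed interval at a time. The
proof is self-contained, uses no concentration or uniform convergence
bound, and applies unchanged to adaptive adversaries.
\end{abstract}

\section{Introduction}

Greedy heuristics are brittle. Consider the heuristic for the
maximum-weight independent set (MWIS) problem that favors the vertices
$v$ with the largest score $w_v/(1+\deg(v))^{\rho}$. An arbitrarily
small change in $\rho$ can reverse one comparison, and with it every
later decision. Can a good value of $\rho$ nevertheless be learned from
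a stream of instances?

Gupta and Roughgarden~\cite{GR} showed that the answer is no for
worst-case instances, and yes if the $n$ vertex weights of each instance
are drawn from distributions with density at most $\sigma^{-1}$. In the
second case there is a learner that runs in time $\poly(n,\sigma^{-1})$
and has expected regret inverse polynomial in~$n$. This is the result
that they call their main theorem~\cite[Theorem~4.7]{GR}, and it is the
one that we reprove.\footnote{Numbering follows the arXiv version
of~\cite{GR}. Their pseudo-dimension bound for greedy heuristics already
has a very short proof, which we recall in Remark~\ref{r:pdim}.}

The natural plan is to cut the parameter range into short intervals and
treat one point of each as an expert. A smoothed instance is unlikely to
have a discontinuity in any \emph{fixed} interval. The difficulty is
that the best parameter in hindsight depends on all of the instances, so
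its interval is not fixed. The existing proofs respond by controlling
all of the intervals at once, over the whole sequence, and this is where
most of their work lies.

We change the payoffs instead. When an instance might have a
discontinuity in an interval, we tell the experts algorithm that this
interval performed perfectly. Every parameter is then dominated by its
interval on every instance, so the best parameter in hindsight needs no
analysis. In exchange, the learner is sometimes credited with more than
it earned. But this happens only when the discontinuity falls in the
learner's own interval, and that interval was chosen before the instance
was drawn.

\paragraph{Paper Organization}
Section~\ref{s:known} describes the existing approaches and what we take
from them; nothing later depends on it.
Sections~\ref{ss:model}--\ref{ss:alg} contain the model and the entire
proof. Section~\ref{ss:ext} records some extensions, and
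Section~\ref{s:conc} closes with two questions.

\section{Existing Approaches}\label{s:known}

The arguments that we know of have three parts: an estimate for a single
discontinuity, a uniform bound for the whole sequence, and the regret
guarantee of multiplicative weights or a related algorithm. They differ
mainly in the second part, which is the one that we remove.

\subsection{Approach \#1: Separation}

Gupta and Roughgarden~\cite[Lemma~4.5]{GR} prove that, with high
probability, no two of the potential discontinuities of a block of
instances are close together. Discontinuities from the same instance are
dependent, so the proof passes to logarithms and treats three cases,
according to the number of vertices that two discontinuities share.
Cohen-Addad and Kanade~\cite{CK} have a shorter separation argument, and
a faster learner with vanishing regret, in a model where all
discontinuities are assumed independent. MWIS instances do not satisfy
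that assumption. Section~\ref{ss:ties} uses essentially the same
potential discontinuities as~\cite{GR}, but never considers two of them
together.

\subsection{Approach \#2: Dispersion}

Balcan, Dick, and Vitercik~\cite{BDV} relax separation to
\emph{dispersion}: no short interval contains discontinuities of many
instances. They verify this condition for MWIS and other problems using
uniform convergence for classes of bounded VC dimension, and deduce
vanishing regret. Balcan, Dick, and Pegden~\cite{BDP} streamline and
sharpen the uniform convergence step, which remains part of recent
treatments (e.g.~\cite{W+26}). Remark~\ref{r:where} explains why we can
omit it.

\subsection{Approach \#3: Brackets and Coupling}

For adaptive smoothed adversaries, Haghtalab, Roughgarden, and
Shetty~\cite{HRS20} run an experts algorithm on a finite cover. They
bound its worst approximation error by combining a maximal inequality
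with \emph{brackets}, the pointwise upper and lower approximations of
classical statistics~\cite{Blum}. The same authors later prove
dispersion by coupling the adaptive sequence with an independent
one~\cite{HRS21}. Block, Rakhlin, and Simchowitz~\cite{BRS} combine
brackets with Freedman's inequality.

The payoffs in Section~\ref{ss:alg} are upper brackets,
and~\cite{HRS20} is the closest precedent for our proof. The difference
is that we hand the brackets to the experts algorithm, which makes the
maximal inequality unnecessary.\footnote{Two related ideas deserve
credit. Exponential weights has been run on upper brackets of likelihood
functions in model estimation (e.g.~\cite{CMB}). The observation that
the learner's own interval rarely contains a discontinuity is used in
the bandit analysis of~\cite{CK}.}

\section{Online Learning of Greedy MWIS Heuristics}\label{s:main}

This section proves the theorem from first principles.
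Section~\ref{ss:model} sets up the model, Section~\ref{ss:ties} treats
one instance and one interval, and Section~\ref{ss:alg} gives the
learner and its analysis.

\subsection{The Model}\label{ss:model}

Fix $n\ge2$ and $\sigma\in(0,1)$, both known to the learner. The model
has four ingredients.
\begin{enumerate}

\item \emph{Instances.} An instance $x$ is a graph on
$[n]=\{1,\dots,n\}$ with vertex weights $w_v\in[0,1]$. A random instance
is \emph{$\sigma$-smooth} if its graph is fixed and its weights are
independent, each with density at most $\sigma^{-1}$.

\item \emph{Heuristics.} For $\rho\in[0,1]$, the heuristic $A_\rho$
repeatedly selects the remaining vertex with the largest score
$w_v/(1+\deg(v))^\rho$, preferring the smallest index among equals, and
deletes it and its neighbors. Degrees may be measured in the original
graph or in the remaining graph; the proof covers both versions.

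\item \emph{Performance.} The quantity to be maximized,
$\cost(A_\rho,x)\in[0,1]$, is the total weight of the selected vertices
divided by~$n$.\footnote{As in~\cite{GR}, performance takes values in
$[0,1]$. Without the division by $n$, the regret bounds are multiplied
by $n$, which is absorbed by increasing $d$ by one in
Theorem~\ref{t:main}.}

\item \emph{Rounds.} In round $t$, an adversary who has seen all earlier
rounds chooses a $\sigma$-smooth distribution. The learner chooses
$\rho_t$, using $x_1,\dots,x_{t-1}$ and fresh random coins. Then $x_t$
is drawn from the adversary's distribution, independently of these
coins, and is revealed.

\end{enumerate}
The setting of~\cite{GR} is the special case in which the distributions
are fixed in advance. The \emph{regret} after $T$ rounds is the random
variable
\[
R_T=\frac1T\left(\sup_{\rho\in[0,1]}\sum_{t=1}^T\cost(A_\rho,x_t)
-\sum_{t=1}^T\cost(A_{\rho_t},x_t)\right).
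\]
Since the weights are real numbers, we measure running time in
operations on reals, including exponentiation.

\subsection{Ties in a Fixed Interval}\label{ss:ties}

An instance has a \emph{tie} in an interval $J$ if
$w_u/k^\rho=w_v/\ell^\rho$ for some $\rho\in J$, some vertices $u\ne v$,
and some $k,\ell\in[n]$. Exchanging the two sides if necessary, we can
take $k\le\ell$. Thus there is a tie in $[a,b]$ if and only if
\begin{equation}\label{eq:tie}
w_v\,(k/\ell)^{b}\;\le\; w_u\;\le\; w_v\,(k/\ell)^{a}
\qquad\text{for some $u\ne v$ and $1\le k\le\ell\le n$.}
\end{equation}
The following two observations appear in a different form
in~\cite[Section~4.3]{GR}.

\begin{lemma}\label{l:tie}
Let $J=[a,b]\subseteq[0,1]$.
\begin{enumerate}
\item[\textup{(a)}] If $x$ has no tie in $J$, then $\cost(A_\rho,x)$ is
the same for all $\rho\in J$.
\item[\textup{(b)}] A $\sigma$-smooth instance has a tie in $J$ with
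probability at most $(b-a)\,\sigma^{-1}n^4\ln n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Every difference $w_u/k^\rho-w_v/\ell^\rho$ with $u\ne v$ is
continuous and nonzero on $J$, so its sign is constant. These signs
determine the execution of $A_\rho$.

(b) Fix $u,v,k,\ell$ and condition on $w_v$. Since $1/n\le k/\ell\le1$,
condition~\eqref{eq:tie} confines $w_u$ to an interval of length
\[
w_v\,(k/\ell)^a\bigl(1-(k/\ell)^{b-a}\bigr)\le 1-n^{-(b-a)}\le(b-a)\ln n .
\]
Multiply by the density bound $\sigma^{-1}$ and sum over the at most
$n^4$ choices of $u,v,k,\ell$.
\end{proof}

\subsection{The Learner and Its Regret}\label{ss:alg}

Given $\eps\in(0,1]$, let
\[
N=\left\lceil\frac{n^4\ln n}{\sigma\eps}\right\rceil
\qquad\text{and}\qquad
J_i=\left[\frac{i-1}{N},\frac iN\right]\quad\text{for } i\in[N].
\]
By Lemma~\ref{l:tie}(b), a $\sigma$-smooth instance has a tie in any
given $J_i$ with probability at most $\eps$. In round~$t$, the learner
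takes two steps.
\begin{enumerate}

\item Draw $i\in[N]$ with probability $p_t(i)$ proportional to
$\exp\bigl(\eps\sum_{s<t}g_s(i)\bigr)$, and play $\rho_t=i/N$.

\item After seeing $x_t$, give each $i\in[N]$ the payoff
\[
g_t(i)=
\begin{cases}
1 & \text{if $x_t$ has a tie in $J_i$,}\\
\cost(A_{i/N},x_t) & \text{otherwise.}
\end{cases}
\]

\end{enumerate}
The first step is the multiplicative weights algorithm. We include the
textbook proof of its guarantee, which involves no probability.

\begin{fact}[Multiplicative Weights~\cite{LW,FS}]\label{f:mw}
For every sequence $g_1,\dots,g_T\in[0,1]^N$, the distributions $p_t$
of the first step satisfy
\[
\max_{i}\sum_{t=1}^T g_t(i)\le
\sum_{t=1}^T\langle p_t,g_t\rangle+\eps T+\frac{\ln N}{\eps}.
\]
\end{fact}

\begin{proof}
Let $W_t=\sum_i\exp(\eps\sum_{s\le t}g_s(i))$. Since $e^z\le1+z+z^2$ on
$[0,1]$,
\[
W_t/W_{t-1}=\sum_i p_t(i)e^{\eps g_t(i)}
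\le 1+\eps\langle p_t,g_t\rangle+\eps^2
\le \exp\bigl(\eps\langle p_t,g_t\rangle+\eps^2\bigr).
\]
Multiply over $t$, use $W_0=N$ and
$W_T\ge\exp(\eps\max_i\sum_t g_t(i))$, and take logarithms.
\end{proof}

\begin{theorem}[Low Regret on Smooth MWIS Instances]\label{t:main}
The learner above takes $O(n^4N)$ time per round, and for every
$T\ge1$,
\[
\E[R_T]\le 2\eps+\frac{\ln N}{\eps T}.
\]
In particular, for every constant $d>0$, the choice $\eps=n^{-d}/3$
gives time $\poly(n,\sigma^{-1})$ per round and expected regret at most
$n^{-d}$ for all $T\ge 9n^{2d}\ln N$.
\end{theorem}

\begin{proof}
Each of the $N$ payoffs requires the test~\eqref{eq:tie} and at most one
run of the heuristic, which gives the time bound.

By Lemma~\ref{l:tie}(a), $\cost(A_\rho,x_t)\le g_t(i)$ for every
$\rho\in J_i$, whether or not there is a tie. So for every sequence of
instances, Fact~\ref{f:mw} gives
\begin{equation}\label{eq:best}
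\sup_{\rho\in[0,1]}\sum_{t=1}^T\cost(A_\rho,x_t)
\le\max_i\sum_{t=1}^T g_t(i)
\le\sum_{t=1}^T\langle p_t,g_t\rangle+\eps T+\frac{\ln N}{\eps}.
\end{equation}
Now condition on the rounds before $t$ and on the adversary's choice for
round $t$, so that $p_t$ is fixed and $x_t$ is $\sigma$-smooth. For each
$i$, the payoff $g_t(i)$ differs from $\cost(A_{i/N},x_t)$ with
probability at most~$\eps$, and then by at most~$1$. Averaging over
$i\sim p_t$ and removing the conditioning,
\begin{equation}\label{eq:own}
\E\bigl[\langle p_t,g_t\rangle\bigr]\le
\E\bigl[\cost(A_{\rho_t},x_t)\bigr]+\eps .
\end{equation}
Take expectations in~\eqref{eq:best}, substitute~\eqref{eq:own}, and
divide by $T$.
\end{proof}

\begin{remark}[Comparison to Dispersion]\label{r:where}
The proof never rules out an interval that collects many ties. Such an
interval simply looks like a good expert, and the term $(\ln N)/\eps$
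already pays for competing with the best expert. Indeed, applying the
same argument with the tie indicators as payoffs shows that the expected
maximum, over $i$, of the number of rounds with a tie in $J_i$ is at
most $2\eps T+(\ln N)/\eps$. A bound of dispersion type is therefore a
by-product of the argument, and does not have to be proved
first.\footnote{That deterministic regret bounds imply maximal
inequalities is a general phenomenon; see Rakhlin and
Sridharan~\cite{RS}.}
\end{remark}

\subsection{Extensions}\label{ss:ext}

Letting $\eps$ depend on the horizon recovers the $\tilde O(T^{-1/2})$
rate of the later literature~\cite{CK,BDV,BDP}.

\begin{corollary}[Vanishing Regret]
For a known horizon $T$, there is a learner that takes time
$\poly(n,\sigma^{-1},T)$ and has $\E[R_T]\le3\sqrt{\ln(n^5T/\sigma)/T}$.
\end{corollary}

\begin{proof}
Let $\eps=\sqrt{\ln(n^5T/\sigma)/T}$. If $\eps>1$, every learner meets
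the regret bound. Otherwise $1/T\le\eps\le1$, so $N\le n^5T/\sigma$ and
$\ln N\le\eps^2T$. Theorem~\ref{t:main} now gives $\E[R_T]\le3\eps$.
\end{proof}

We have not tried to optimize the running time. In their model,
Cohen-Addad and Kanade~\cite{CK} use interval trees to make the time per
round logarithmic in $T$.

\begin{remark}[Other Noise Models and Algorithms]
Lemma~\ref{l:tie}(b) uses only a bound on the density of one weight
conditioned on one other weight, so pairwise independence suffices. More
generally, suppose that a class of algorithms is covered by $N$ sets,
and that the $i$th set has a representative $B_i$ and a function $h_i$
from instances to $[0,1]$ with two properties:
\begin{enumerate}
\item $\cost(A,x)\le h_i(x)$ for every $A$ in the set and every $x$;
\item $\E[h_i(x)-\cost(B_i,x)]\le\eps$ for every distribution available
to the adversary.
\end{enumerate}
With payoffs $g_t(i)=h_i(x_t)$, the first property
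gives~\eqref{eq:best} and the second gives~\eqref{eq:own}. The regret
bound of Theorem~\ref{t:main} follows.
\end{remark}

\begin{remark}[The Statistical Setting]\label{r:pdim}
The reasoning of Lemma~\ref{l:tie}(a) also underlies the
$O(\log(\kappa\beta n))$ pseudo-dimension bound
of~\cite[Theorem~3.6]{GR}. We recall the known counting
argument~\cite{GR,Balcan}, for which we claim no novelty. In that
theorem, each of $n$ objects has at most $\beta$ possible attribute
values, scores are continuous in $\rho$, and the scores of two distinct
attribute values agree at no more than $\kappa\ge1$ points. (Comparisons
between equal attribute values do not depend on $\rho$.) An instance
therefore has at most $\kappa(\beta n)^2/2$ such points, and the
execution is constant on any interval that avoids them. If $s$ instances
are shattered, sort $2^s$ parameters that realize all of the labelings.
Each closed interval between consecutive parameters contains one of the
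points of some instance, and each point lies in at most two of these
intervals. Hence $2^s-1\le s\kappa(\beta n)^2$, and
$s=O(\log(\kappa\beta n))$.
\end{remark}

\section{Conclusions and Future Directions}\label{s:conc}

A learner that discretizes its parameter space must account for the
error somewhere. Rounding the payoffs upward moves this error from the
best parameter in hindsight, which depends on the noise, to the
parameter being played, which is chosen before the noise is drawn. After
this change, the theorem of Gupta and Roughgarden follows from one union
bound and the guarantee for multiplicative weights.

The argument suggests two questions.
\begin{enumerate}

\item Our learner uses the form of the scoring rule to test for ties.
For which other families of algorithms can accurate upper bounds $h_i$
be computed efficiently?

\item A grid grows exponentially with the number of parameters. When can
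the distribution $p_t$ be sampled without listing the cells?

\end{enumerate}

\end{document}
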